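# BANDWIDTH EXTRAPOLATION IN HIGH-DIMENSIONAL KERNEL DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In high dimension, a kernel density estimate is stable only when its bandwidth is very large. Ghosh and Chaudhuri (2004) showed that such bandwidths can classify well, but that in the limit they give only a linear or a trivial rule. We show that a few large bandwidths, used together, recover the Bayes rule for a wide class of populations. The classifier is a fixed product of powers of ordinary normal kernel estimates. It approaches the Bayes risk with $\exp\{(\log d)^{O(1)}\}$ observations in dimension $d$ for independent component models, hidden Markov chains and weakly interacting random fields, observed with normal noise in unknown coordinates. The same product estimates the density with small relative error. Three lower bounds complete the picture. The usual kernel and nearest neighbor rules need $e^{cd}$ observations on this class. No rule based on distances to the training points succeeds with polynomially many. Finally, our condition on the interaction strength is sharp: beyond the threshold value 1, every such rule needs $\exp(d^{1-o(1)})$ observations.

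**Key words and phrases:** Analytic continuation, Bayes risk, curse of dimensionality, kernel density estimate, large bandwidth, Markov random field, scale space.

## 1. Introduction

Consider $J$ populations in $R^d$ with prior probabilities $\pi_1,\ldots,\pi_J$, and suppose that $n$ observations $X_{j1},\ldots,X_{jn}$ are available from the $j$th one. With the normal kernel and bandwidth $h$, the $j$th density is estimated by

$$\hat f_{jh}(x)=n^{-1}(2\pi h^2)^{-d/2}\sum_{k=1}^n\exp\{-\|X_{jk}-x\|^2/(2h^2)\}.$$

The kernel discriminant rule assigns $x$ to the class that maximizes $\pi_j\hat f_{jh}(x)$. For any rule, we write $\Delta$ for the misclassification probability averaged over the training sample, and $\Delta_B$ for the Bayes risk.

Ghosh and Chaudhuri (2004) observed that the best bandwidth for classification can be far larger than the best one for density estimation, and that the gap widens with $d$. They proved that oversmoothing is asymptotically harmless for spherical unimodal location models with equal priors. They also showed how special this is: as $h\to\infty$ the rule becomes linear when the priors are equal, and trivial when one prior exceeds the others.

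Small bandwidths are of little help when $d$ is large. The theory of Hall and Kang (2005) concerns fixed $d$. For growing $d$, Biroli and Mézard (2024) found that even with $n=e^{\alpha d}$ the estimate fails to follow its own expectation below a critical bandwidth. Zavatone-Veth and Pehlevan (2024) gave a parallel analysis for kernel regression. They contrasted the exponential cost of direct smoothing with the polynomial cost of kernel ridge regression for suitable targets (see, e.g., Ghorbani, Mei, Misiakiewicz and Montanari (2021)).

This raises a question. How much of the Bayes rule can be recovered from the heavily oversmoothed estimates, which remain accurate in high dimension? For a large class of populations, we show that all of it can. Our classifier is

$$\arg\max_j\Big\{\log\pi_j+\sum_{i=1}^L c_i\log\hat f_{jh_i}(x)\Big\},\tag{1.1}$$

where the $c_i$ are explicit constants of both signs and every $h_i$ is at least as large as a typical distance between observations. No coordinate system, graph or set of relevant variables is estimated. Nevertheless, (1.1) approaches the Bayes risk with quasi-polynomially many observations (Theorem 3.1), on a class where the usual rule needs exponentially many (Theorem 4.1). Theorems 4.2 and 4.3 show that, among rules based on distances, neither the quasi-polynomial growth nor the limit on dependence can be removed.

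Several ingredients come from elsewhere. Terrell and Scott (1980) multiplied powers of two kernel estimates with small bandwidths to reduce bias. Cook and Stefanski (1994) extrapolated in the variance of added noise, and Ghosh, Chaudhuri and Sengupta (2006) aggregated kernel classifiers over bandwidths. Continuing the logarithm of a partition function through a zero-free region is the interpolation method of Barvinok (2016) for approximate counting. Our contribution is to apply that idea to the bandwidth of an empirical kernel estimate, to find a zero-free region of the required shape, and to determine the statistical limits of the approach.

For some of our models, methods built for the model are more efficient (see, e.g., Samarov and Tsybakov (2004) for independent components in fixed dimension, and Bresler (2015) for fully observed Ising models). Gatmiry, Kelner and Lee (2024) obtained quasi-polynomial bounds by score matching for normal mixtures whose mixing law lies in a few balls of bounded radius. Our mixing laws typically need exponentially many such balls.

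All proofs are in the Appendix.

## 2. Extrapolation from Large Bandwidths

Consider one population and drop the index $j$. Let $f_h(x)=E\hat f_h(x)$ be the theoretical scale space function of Chaudhuri and Marron (2000). Suppose that $X=X^\circ+\sqrt v\,Z$, where $Z$ is standard normal and independent of $X^\circ$. The value $v=0$ is always allowed. For fixed $x$, put $Q(s)=E\exp\{-s\|X^\circ-x\|^2/2\}$. Then

$$f_h(x)=(s/2\pi)^{d/2}Q(s),\qquad s=1/(v+h^2).\tag{2.1}$$

Large bandwidths correspond to $s$ near $0$. We want $Q$ at $s_*=1/(v+h_*^2)$ for a target bandwidth $h_*$. If $v>0$ we may take $h_*=0$, and the target is then the true density.

For $b>0$ and $0\le\theta\le1/5$, define on the complex unit disc

$$\varphi(z)=(b/\theta)\{(1-z)^{-\theta}-1\},$$

with $\varphi(z)=-b\log(1-z)$ if $\theta=0$. Let $z_*\in(0,1)$ solve $\varphi(z_*)=s_*$, and put

$$A=(1-z_*)^{-1}=(1+\theta s_*/b)^{1/\theta},$$

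with $A=e^{s_*/b}$ if $\theta=0$. Given an integer $L\ge1$ and $0<u<\min(z_*,1/2)$, define

$$z_i=\frac{iu}{L},\qquad s_i=\varphi(z_i),\qquad h_i^2=\frac1{s_i}-v,\qquad c_i=\prod_{0\le k\le L,\ k\ne i}\frac{z_*-z_k}{z_i-z_k}\tag{2.2}$$

for $1\le i\le L$, where $z_0=0$. Note that $s_i\le4bu$. These are the bandwidths and weights used in (1.1). The corresponding estimate of $f_{h_*}(x)$ is

$$\tilde f(x)=(s_*/2\pi)^{d/2}\prod_{i=1}^L\big\{(2\pi/s_i)^{d/2}\hat f_{h_i}(x)\big\}^{c_i}.\tag{2.3}$$

The error of $\log\tilde f(x)$ has a systematic part and a random part, which the following theorem bounds in turn.

**Theorem 2.1.** (a) *Suppose that $Q$ extends to an analytic function without zeros on*

$$\Omega=\{s:\ \mathrm{Re}\,s>-b,\ \ |\mathrm{Im}\,s|<2b+2\theta\,\mathrm{Re}\,s\},$$

*and that $|Q|\le e^M$ there. Then*

$$\Big|\log Q(s_*)-\sum_{i=1}^Lc_i\log Q(s_i)\Big|\le8MA^2e^{-L/(2A)}.$$

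(b) *Suppose that $h_i^2\ge E\|X-x\|^2$ for all $i$, and let $0<\eta\le1$. Then, with probability at least $1-2Le^{-n\eta^2/8}$,*

$$\Big|\sum_{i=1}^Lc_i\log\{\hat f_{h_i}(x)/f_{h_i}(x)\}\Big|\le(2e/u)^L\eta.$$

In our applications $M$ and $1/u$ are roughly of order $d$. Hence $L$ need only be of order $A\log d$, and $\log n$ of order $A(\log d)^2$. The size of $A$ is governed by the zeros of $Q$.

The case $L=1$ links this construction to Ghosh and Chaudhuri (2004). As $u\to0$, rule (1.1) then maximizes $\log\pi_j-(bz_*/2n)\sum_k\|X_{jk}-x\|^2$. With equal priors, this is the sample version of the linear classifier in their Theorem 2.2. With unequal priors, it does not degenerate as the rule in their Theorem 2.3(b) does. Larger values of $L$ supply the nonlinear terms.

## 3. Misclassification Probability in High Dimension

Let $T_1,\ldots,T_m$ be latent variables, taking values in arbitrary measurable spaces, with joint law proportional to

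$$\exp\Big\{\sum_{l<l'}V_{ll'}(t_l,t_{l'})\Big\}\prod_l\nu_l(dt_l).\tag{3.1}$$

Here the $\nu_l$ are probability measures, and $V_{ll'}$ is a bounded real function attached to the unordered pair $\{l,l'\}$. Let $Y_l\in R^{k_l}$ be a function of $T_l$.

For $K,R\ge2$, we say that a distribution belongs to $\mathcal M(K,R)$ if, after some rigid motion, it is the law of

$$(Y_1+\sigma_1Z_1,\ \ldots,\ Y_m+\sigma_mZ_m),$$

where the $Z_l$ are standard normal vectors, independent of each other and of the latent variables, and the following conditions hold.

**(C1)** For all $l$, $k_l\le K$, $\|Y_l\|\le R$ and $1\le\sigma_l\le R$.

**(C2)** Either (i) $\max_l\sum_{l'\ne l}\|V_{ll'}\|_\infty\le1-1/K$, or (ii) $V_{ll'}=0$ unless $|l-l'|=1$, and all $\|V_{ll'}\|_\infty\le K$.

**(C3)** For all $l$, $y\in R^{k_l}$ and $a>0$, the function $\xi=\|Y_l-y\|^2/2$ and its $\nu_l$-essential infimum $\xi^-$ satisfy

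$$a\int(\xi-\xi^-)e^{-a\xi}d\nu_l\le K\int e^{-a\xi}d\nu_l.$$

We call the maximum in (C2)(i) the *interaction strength*. Any value below 1 is allowed, and the graph may be dense. Condition (C3) holds in the following common cases.

**Proposition 3.1.** *If under $\nu_l$ the vector $Y_l$ takes finitely many values, each with probability at least $e^{-K}$, then* (C3) *holds. It also holds if $Y_l$ has a density on a convex body whose supremum is at most $K/k_l$ times its infimum.*

Thus $\mathcal M(K,R)$ contains all normal laws with covariance eigenvalues in $[1,R^2]$. It also contains models with independent multimodal components, hidden Markov chains with transition probabilities bounded away from zero, and noisy Ising and Potts fields of interaction strength below 1. The bound $\sigma_l\ge1$ says that a lower bound for the noise level is known and is used as the unit of length.

A classification problem is *of type* $(K,R)$ if there is an orthogonal decomposition $X=(U,W)$ with the following properties.

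- In each class, $U$ and $W$ are independent and the law of $U$ belongs to $\mathcal M(K,R)$.
- The law of $W$ is the same in all classes. It is arbitrary except that $E\|W-EW\|^2\le R^2d$.
- The class means are within distance $R$ of one another.

The component $W$ may be absent. The rigid motion, the blocks and the interactions may all differ between classes. The condition on the means is mild: by Lemma 3.2, two classes whose means are much further apart are well separated by a hyperplane.

**Theorem 3.1.** *Let $d\ge2$ and $0<\epsilon\le1/2$, and take $v=1$ and $h_*=0$. There is a constant $C=C(K,J)$, and a choice of $\theta,b,u,L$ depending only on $d,\epsilon,K,R,J$, such that the following statements hold whenever*

$$\log n\ge\{R\log(d/\epsilon)\}^{C}.$$

(a) *For every problem of type $(K,R)$, rule* (1.1) *satisfies $\Delta\le\Delta_B+\epsilon$.*

(b) *For every density $f$ on $R^d$ in $\mathcal M(K,R)$, and $X\sim f$ independent of the sample,*

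$$P\{|\log\tilde f(X)-\log f(X)|>\epsilon\}\le\epsilon.$$

*If* (C3) *is dropped, both statements hold with $\theta=0$ whenever $\log n\ge\exp[CR^2\{\log(d/\epsilon)\}^{1/2}]$.*

The first sample size remains quasi-polynomial if $1/\epsilon$ is a power of $d$ and $R$ is a power of $\log d$. The second is $\exp(d^{o(1)})$ for fixed $R$ and $\epsilon$. If the data carry no normal noise, one can add it, and the rule then approaches the Bayes risk of the perturbed problem.

### 3.1. Problems with few relevant variables

In the simulations of Ghosh and Chaudhuri (2004), the classes differ in one coordinate and the other coordinates are noise. When the relevant part has fixed dimension, neither normal noise nor smoothness is needed.

**Theorem 3.2.** *Let $X=(U,W)$ with $W$ as above and independent of $U$, and suppose that $U\in R^k$ has fixed, compactly supported class densities. For every $\epsilon>0$ there is a constant $C$, not depending on $d$ or on the law of $W$, such that a rule* (1.1) *with $v=0$ has $\Delta\le\Delta_B+\epsilon$ whenever $d\ge2$ and $n\ge d^C$.*

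### 3.2. Data-based choice of the bandwidths

The constants $K$ and $R$ need not be known. Construct the rules (1.1) from half of each training sample, using all admissible parameters for which

- $L$, $1/b$ and $1/u$ are integers not exceeding $n$;
- $\theta=0$, or $1/\theta$ is such an integer;
- $(v,h_*)=(1,0)$, or $v=0$ and $1/h_*$ is such an integer.

Select the rule with the smallest prior-weighted error rate on the other half.

**Corollary 3.1.** *The selected rule satisfies the conclusions of Theorems* 3.1(a) *and* 3.2, *with larger constants $C$. In particular, in the setting of Theorem* 3.2, *$\Delta\to\Delta_B$ for all choices of the class densities whenever $\log n/\log d\to\infty$.*

## 4. Limitations of Rules Based on Distances

In this section $J=2$, the priors are equal and $d\to\infty$. A *distance rule* is a possibly randomized function of $x$ and the labelled distances $\|X_{jk}-x\|$. Rule (1.1) with fixed parameters is an example.

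We call a distance rule *monotone* if it depends on the distances alone, and if reducing a distance to a class 2 observation never changes its decision from class 2 to class 1. This covers the usual kernel rule with any non-increasing radial kernels, any deterministic pair of bandwidths and any threshold. It also covers nearest neighbor rules.

**Theorem 4.1.** *Let the populations be $N(0,I_d)$ and $\frac34N(e_1,I_d)+\frac14N(-e_1,I_d)$, where $e_1$ is the first coordinate vector. There is a $c>0$ such that, for all large $d$ and all $n\le e^{cd}$, every monotone rule has $\Delta\ge\Delta_B+c$.*

This problem is of type $(2,2)$. So the gain in Theorem 3.1 cannot be obtained by optimizing the bandwidths of the usual rule. The next theorem shows that polynomial sample sizes are out of reach for all distance rules.

**Theorem 4.2.** *There are two problems of type $(3,2)$, with independent coordinates in each class and $\Delta_B\to0$, that have the following property. If*

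$$\log n\le(\log d)^2/(16\log\log d),$$

*then every distance rule has $\Delta\ge1/2-o(1)$ for at least one of them.*

Finally, the threshold in (C2)(i) is exact.

**Theorem 4.3.** *Let $\kappa>1$. There are two problems with $\Delta_B\to0$ that satisfy all the requirements of type $(2,2)$ except* (C2), *have interaction strength at most $\kappa$, and have the following property. If*

$$\log n\le d/(\log d)^6,$$

*then every distance rule has $\Delta\ge1/2-o(1)$ for at least one of them.*

Thus, for the fields (3.1), the worst-case sample size of the best distance rule is quasi-polynomial when the bound on the interaction strength is below 1, and nearly exponential when it is above 1.

We have not determined the best power of $\log d$ in Theorem 3.1, or the behavior at strength exactly 1. The lower bounds do not apply to methods that use the training data in other ways, for instance to learn a metric. Our constants are large, so the results describe rates of growth and make no claim about moderate sample sizes.

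## Appendix: Proofs

The imaginary unit is written $\mathrm i$. The norm of a complex measure is its total variation.

**Proof of Theorem 2.1.** (a) For $|z|<1$, write $-\log(1-z)=p+\mathrm iq$, so that $p>-\log2$ and $|q|<\pi/2$. If $\theta>0$, then $s=\varphi(z)$ satisfies

$$\mathrm{Re}\,s\ge(b/\theta)\{2^{-\theta}\cos(\pi\theta/2)-1\}\ge-b(\log2+\pi^2\theta/8)>-b,$$

$$|\mathrm{Im}\,s|=(\mathrm{Re}\,s+b/\theta)\,|\tan\theta q|<2\theta(\mathrm{Re}\,s+b/\theta).$$

So $\varphi$ maps the disc into $\Omega$. This is immediate when $\theta=0$.

Hence $\Psi=\log(Q\circ\varphi)$ is analytic in the disc, with $\Psi(0)=0$ and $\mathrm{Re}\,\Psi\le M$. Let $r=(1+z_*)/2$. The Borel–Carathéodory inequality gives $|\Psi|\le2Mr/(1-r)\le4MA$ on $|z|=r$.

The sum $\sum c_i\Psi(z_i)$ is the value at $z_*$ of the polynomial interpolating $\Psi$ at $z_0,\ldots,z_L$. By Hermite's remainder formula,

$$\Psi(z_*)-\sum_{i=1}^Lc_i\Psi(z_i)=\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{\Psi(z)}{z-z_*}\prod_{i=0}^L\frac{z_*-z_i}{z-z_i}\,dz.$$

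On this circle $|z-z_*|\ge1/(2A)$, and each factor of the product has modulus at most $z_*/r\le1-1/(2A)$. This proves (a).

(b) We have $|c_i|\le(L/u)^L/\{i!(L-i)!\}$, so $\sum|c_i|\le(2L/u)^L/L!\le(2e/u)^L$.

The variables $\exp\{-\|X_k-x\|^2/(2h_i^2)\}$ lie in $[0,1]$, and their mean is at least $e^{-1/2}>1/2$ by Jensen's inequality. By Hoeffding's inequality, their average is within $\eta/4$ of the mean except with probability $2e^{-n\eta^2/8}$. In that case $|\log\{\hat f_{h_i}(x)/f_{h_i}(x)\}|\le\eta$. A union bound over $i$ completes the proof. ∎

**Proof of Proposition 3.1.** Let $E_a$ denote expectation under the probability measure proportional to $e^{-a\xi}\nu_l$. In the finite case, Jensen's inequality gives

$$aE_a(\xi-\xi^-)\le\log E_ae^{a(\xi-\xi^-)}=-\log\int e^{-a(\xi-\xi^-)}d\nu_l\le K.$$

For a convex body $G$, let $w_0$ minimize $\xi(w)=\|w-y\|^2/2$ over $G$. Convexity gives $\xi(w)-\xi^-\le(w-w_0)'\nabla\xi(w)$. The field $(w-w_0)e^{-a\xi}$ has non-negative outward flux through $\partial G$. The divergence theorem therefore gives $a\int_G(\xi-\xi^-)e^{-a\xi}dw\le k_l\int_Ge^{-a\xi}dw$. The bounds on the density now give (C3). ∎

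The next lemma belongs to a family of zero-freeness results for weakly dependent systems (see, e.g., Dobrushin and Shlosman (1987), Barvinok and Barvinok (2021) and, for chains, Han and Marcus (2006)). We need a version in which the phases are small only on average, and so we give a proof.

**Lemma 3.1.** *Assume* (C2). *There is a $\delta=\delta(K)\in(0,1)$ with the following property. Let $\rho_l$ be probability measures and $\alpha_l$ real functions with $\int|\alpha_l|d\rho_l\le\delta$ for all $l$. Then the complex measure*

$$\exp\Big\{\sum_{l<l'}V_{ll'}+\mathrm i\sum_l\alpha_l\Big\}\prod_l\rho_l$$

*has non-zero total mass. After division by this mass, the marginal of each $t_l$ has norm at most* 2.

**Proof of Lemma 3.1.** We use the following elementary fact. Suppose that $B$ and $\alpha$ are real random variables with $|B|\le\eta$ and $E|\alpha|\le\eta^2/2$, and let $w=e^{\mathrm i(B+\alpha)}$. Then $E|w-1-\mathrm iB|\le\eta^2$. So for small $\eta$,

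$$|Ew|\ge\tfrac12,\qquad\log Ew=\mathrm iEB+O(\eta^2),\qquad E\Big|\frac w{Ew}-1-\mathrm i(B-EB)\Big|=O(\eta^2),\tag{A.1}$$

with absolute constants. We take $\eta$ small in terms of $K$, and $\delta=e^{-4K-4}\eta^2/2$.

*Case* (i). Put $\kappa=1-1/K$. For a set $S$ of indices, call real functions $g=(g_l)_{l\in S}$ admissible if $\|g_l\|_\infty\le\sum_{l'\notin S}\|V_{ll'}\|_\infty$. Let $N_S(g)$ be the total mass of

$$\exp\Big\{\sum_{l<l',\ l,l'\in S}V_{ll'}+\sum_{l\in S}(g_l+\mathrm i\alpha_l)\Big\}\prod_{l\in S}\rho_l.$$

We show by induction on $|S|$ that, for all admissible $g$, $N_S(g)\ne0$ and the normalized marginals $p_l$ satisfy $\|p_l\|\le2$ and $\|\mathrm{Im}\,p_l\|\le\eta$. For empty $S$, $N_S=1$.

Take any $l\in S$ and put $S'=S\setminus\{l\}$. For fixed $t$ and $0\le a\le1$, the functions $g^a_{l'}=g_{l'}+aV_{ll'}(t,\cdot)$ are admissible for $S'$, and

$$\frac d{da}\log N_{S'}(g^a)=\sum_{l'\in S'}\int V_{ll'}(t,\cdot)\,dp^a_{l'}.$$

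By the induction hypothesis, $N_{S'}(g^1)=N_{S'}(g^0)e^{F(t)}$, where $|F|\le2$ and $|\mathrm{Im}\,F|\le\kappa\eta$.

The unnormalized marginal of $t_l$ is $N_{S'}(g^0)e^{g_l+F+\mathrm i\alpha_l}\rho_l$. Let $P$ be the probability measure proportional to $e^{g_l+\mathrm{Re}F}\rho_l$. Since $P\le e^6\rho_l$, (A.1) applies under $P$ with $B=\mathrm{Im}\,F$ and $\alpha=\alpha_l$. It follows that $N_S(g)\ne0$, that $p_l=(w/Ew)P$ has norm at most 2, and that

$$\|\mathrm{Im}\,p_l\|\le E|B-EB|+O(\eta^2)\le(EB^2)^{1/2}+O(\eta^2)\le\kappa\eta+O(\eta^2)\le\eta.$$

This completes the induction. The full index set gives the lemma.

*Case* (ii). Define $F_1=1$ and

$$F_{l+1}(t)=\int\exp\{V_{l,l+1}(t',t)+\mathrm i\alpha_l(t')\}F_l(t')\,\rho_l(dt').$$

We claim that $F_l$ is a non-zero constant times $e^{G_l+\mathrm iB_l}$, for real functions with $|G_l|\le K+1$ and $|B_l|\le\eta$. If this holds for $l$, then $F_{l+1}(t)$ is a non-zero constant times

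$$\frac{\int e^{V_{l,l+1}(\cdot,t)+G_l}d\rho_l}{\int e^{G_l}d\rho_l}\ E_te^{\mathrm i(B_l+\alpha_l)},$$

where $E_t$ refers to the probability measure proportional to $e^{V_{l,l+1}(\cdot,t)+G_l}\rho_l$. Its density with respect to $\rho_l$ lies in $[\gamma,1/\gamma]$, where $\gamma=e^{-4K-2}$.

The first factor lies in $[e^{-K},e^K]$. By (A.1), the second is $\exp\{\mathrm iE_tB_l+O(\eta^2)\}$. Moreover, $E_tB_l$ differs from the constant $\gamma\int B_l\,d\rho_l$ by at most $(1-\gamma)\eta$. We may therefore take $|G_{l+1}|\le K+1$ and $|B_{l+1}|\le(1-\gamma)\eta+O(\eta^2)\le\eta$, which proves the claim.

The same argument applies from the other end of the chain. The unnormalized marginal of $t_l$ is the product of the two resulting functions with $e^{\mathrm i\alpha_l}\rho_l$. The first inequality in (A.1), with $2\eta$ in place of $\eta$, now gives both assertions. ∎

**Lemma 3.2.** *If the law of $U$ satisfies* (C1) *and* (C2), *then for every unit vector $e$ and real $a$,*

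$$\log E\exp\{ae'(U-EU)\}\le2a^2R^2/\delta.$$

**Proof of Lemma 3.2.** In block coordinates, write $e'Y=R\sum_l\|e_l\|g_l(T_l)$ with $|g_l|\le1$. Fix $l$, and let $H=\sum_{l'}\pm g_{l'}$ with arbitrary signs. By Lemma 3.1, the function $z\mapsto E(g_le^{zH})/Ee^{zH}$ is analytic and bounded by 2 for $|z|\le\delta$. Cauchy's estimate for its derivative at 0 gives

$$\sum_{l'}|\mathrm{Cov}(g_l,g_{l'})|\le2/\delta.$$

The largest eigenvalue of a symmetric matrix is at most its largest absolute row sum, so $\mathrm{Var}(e'Y)\le2R^2/\delta$.

Exponential tilting by $e'Y$ changes only the measures $\nu_l$. Hence the same bound holds at every point for the second derivative of the cumulant generating function of $e'Y$. Integrating twice gives $a^2R^2/\delta$, and the normal noise adds at most $a^2R^2/2$. ∎

**Proof of Theorem 3.1.** Constants below depend only on $K$ and $J$.

*Step* 1: *typical test points.* Draw $x$ from the mixture of the populations. For each class $j$, express the $U$-component of $x$ in the block coordinates of that class, with blocks $x_l$. By Lemma 3.2, the condition on the means and a union bound, with probability at least $1-\epsilon$,

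$$\|x_l\|\le r:=C_1R\{\log(d/\epsilon)\}^{1/2}\quad\text{for all classes and all }l.\tag{A.2}$$

The expected squared distance between independent observations from any two classes is at most $7R^2d$. By Markov's inequality, with probability at least $1-\epsilon$,

$$E(\|X_{j1}-x\|^2\mid x)\le7JR^2d/\epsilon\quad\text{for all }j.\tag{A.3}$$

Fix an $x$ satisfying (A.2) and (A.3). Let $\theta$, $b$ and $u$ be the largest reciprocals of integers such that

$$\theta\le\frac\delta{4K},\qquad b\le\frac\delta{32R(R+r)},\qquad u\le\frac1{1+7JR^2d/\epsilon}.$$

Then $s_i\le4bu\le u$, so every $h_i^2$ is at least the bound in (A.3). Also $\varphi(1/2)<1$, so $u<1/2<z_*$.

*Step* 2: *the zero-free region.* Fix a class, and let $Q$ be the function in (2.1) for its $U$-component, with $v=1$. Put

$$\tau_l=\sigma_l^2-1,\qquad\zeta_l=\frac s{1+\tau_ls},\qquad\xi_l=\|Y_l-x_l\|^2/2.$$

Integrating out the remaining normal noise gives

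$$Q(s)=\prod_l(1+\tau_ls)^{-k_l/2}\ E\exp\Big(-\sum_l\zeta_l\xi_l\Big).\tag{A.4}$$

On $\Omega$ we have $\mathrm{Re}(1+\tau_ls)\ge1/2$, so (A.4) is analytic there. Further,

$$\mathrm{Im}\,\zeta_l=\frac{\mathrm{Im}\,s}{|1+\tau_ls|^2},\qquad\mathrm{Re}\,\zeta_l\ge\frac{\mathrm{Re}\,s}{|1+\tau_ls|^2}.$$

It follows that $\mathrm{Re}\,\zeta_l\ge-4b$ and $|\mathrm{Im}\,\zeta_l|\le8b+2\theta\,\mathrm{Re}\,\zeta_l$.

Let $\rho_l$ be the probability measure proportional to $e^{-(\mathrm{Re}\,\zeta_l)\xi_l}\nu_l$, and let $\alpha_l=-(\mathrm{Im}\,\zeta_l)(\xi_l-\xi_l^-)$. We have $0\le\xi_l-\xi_l^-\le2R(R+r)$. Using (C3) when $\mathrm{Re}\,\zeta_l>0$, we get

$$\int|\alpha_l|\,d\rho_l\le16bR(R+r)+2\theta K\le\delta.\tag{A.5}$$

The expectation in (A.4) is a non-zero multiple of the total mass in Lemma 3.1. Hence $Q$ has no zeros in $\Omega$. From (A.4) we also have $|Q|\le e^M$ there, with $M=d\{1+(R+r)^2\}$.

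*Step* 3: *the error.* Take

$$L=\lceil2A\log(8MA^2/\epsilon)\rceil,\qquad\eta=\epsilon\{u/(2e)\}^L,\qquad n\ge8\eta^{-2}\log(2JL/\epsilon).\tag{A.6}$$

The function $E\hat f_{jh}(x)$ is the product of the smoothed density of $U$ in class $j$ and a positive factor, coming from $W$, that does not depend on $j$. Apply Theorem 2.1(a) to $U$, and Theorem 2.1(b) to the full observations.

With probability at least $1-\epsilon$, every score in (1.1) is then within $2\epsilon$ of the log posterior probability of its class, up to a term common to all classes. The selected class therefore has posterior probability at least $e^{-4\epsilon}$ times the largest one. Allowing for the three exceptional events, $\Delta\le\Delta_B+7\epsilon$.

For a single population without $W$, the same bounds and (2.3) give $|\log\tilde f(X)-\log f(X)|\le2\epsilon$ with probability at least $1-3\epsilon$. We now replace $\epsilon$ by $\epsilon/7$.

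*Step* 4: *the sample size.* Since $\theta$ depends only on $K$, $A=(1+\theta/b)^{1/\theta}$ is at most a constant power of $R\log(d/\epsilon)$. So are $\log M$, $L$ and $\log(1/u)$. Hence the stated condition on $n$ implies (A.6).

Without (C3), take $\theta=0$. Then (A.5) still holds, and $A=e^{1/b}\le\exp[C_2R^2\{\log(d/\epsilon)\}^{1/2}]$. This gives the last assertion. ∎

**Proof of Theorem 3.2.** Let $g_j$ be the class densities of $U$, and $g_{jh}$ their smoothed versions. Choose $h_*$, the reciprocal of an integer, so that $\sum_j\pi_j\int|g_{jh_*}-g_j|\le\epsilon$.

Let $D$ be the diameter of the union of the supports. Take $v=\theta=0$, and let $b\le1/4$ be the reciprocal of an integer with $bD^2\le1$. For $y$ in that union and $s\in\Omega$, the argument of $\exp(-s\|U-y\|^2/2)$ is at most 1 in absolute value. Its expectation $Q(s)$ therefore has positive real part, and $|Q(s)|\le e$.

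Thus $M=1$ and $A=\exp\{1/(bh_*^2)\}$ do not depend on $d$, and neither does $L$ in (A.6). Take $u<z_*$ to be the reciprocal of an integer, of order $\epsilon/d$, small enough for Theorem 2.1(b) to apply under (A.3). Then (A.6) requires only $n\ge d^C$.

Outside an event of probability $2\epsilon$, the rule maximizes $\pi_jg_{jh_*}$ up to a factor $e^{4\epsilon}$. Hence

$$\Delta\le\Delta_B+\sum_j\pi_j\int|g_{jh_*}-g_j|+4\epsilon+2\epsilon\le\Delta_B+7\epsilon,$$

and we rescale $\epsilon$. ∎

**Proof of Corollary 3.1.** There are at most $2n^5$ candidate rules. By Hoeffding's inequality and a union bound, selection adds $O\{(n^{-1}\log n)^{1/2}\}$ to the expected error of the best candidate. When $C$ is large enough, this is at most $\epsilon/2$, and the candidates include the parameters used in the two preceding proofs for accuracy $\epsilon/2$. ∎

**Proof of Theorem 4.1.** Let $G(t;\lambda)$ be the distribution function of the non-central $\chi^2_d(\lambda)$ law, and $g(t;\lambda)$ the density of $\chi^2_{d+2}(\lambda)$. Their Poisson mixture representations give

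$$\frac{\partial G}{\partial\lambda}=-g,\qquad\frac{\partial\log g}{\partial\lambda}=\frac{EN}\lambda-\frac12,$$

where $P(N=k)$ is proportional to $(\lambda t/4)^k/\{k!\,\Gamma(d/2+1+k)\}$. By a shift of index and Jensen's inequality,

$$EN=\frac{\lambda t}4\,E\frac1{N+d/2+1}\ge\frac{\lambda t/4}{EN+d/2+1}.$$

If $\lambda\le1.2d$ and $EN<5\lambda/12$, this forces $t<5(d+1)/3$. So for large $d$,

$$\partial\log g/\partial\lambda\ge-1/12\qquad\text{when }0<\lambda\le1.2d,\ \ t\ge1.7d.\tag{A.7}$$

Consider a test point with first coordinate $y\in[-3,0]$ and squared norm $\lambda\in[0.9d,1.1d]$. The law of its distances to class 1 depends only on $\lambda$. Each squared distance to class 2 has distribution function

$$F_y(t)=\tfrac34G(t;\lambda+1-2y)+\tfrac14G(t;\lambda+1+2y).$$

The first non-centrality parameter exceeds the second by at most 12. By (A.7) and $e<3$,

$$\partial F_y(t)/\partial y=\{3g(t;\lambda+1-2y)-g(t;\lambda+1+2y)\}/2>0\qquad(t\ge1.7d).$$

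A Chernoff bound gives $F_y(1.7d)\le e^{-c_1d}$.

Let $q(y,\lambda)$ be the probability that a given monotone rule chooses class 2. Coupling the distances through their quantiles gives

$$q(y,\lambda)\le q(y+2,\lambda)+2ne^{-c_1d}\qquad(-3\le y\le-2).$$

In either class, given $y$, the squared norm is distributed as $y^2+\chi^2_{d-1}$. The laws for $y$ and $y+2$ differ by $o(1)$ in total variation, and both concentrate on $[0.9d,1.1d]$. So if $n\le e^{c_1d/2}$, the probability $q(y)$ of choosing class 2 given $y$ satisfies $q(y)\le q(y+2)+o(1)$, uniformly on $[-3,-2]$.

The ratio $f_2/f_1=e^{-1/2}(3e^y+e^{-y})/4$ exceeds $1.1$ on $[-3,-2]$ and is below $0.7$ on $[-1,0]$. Therefore

$$\Delta-\Delta_B\ge c_2\int_{-3}^{-2}\{1-q(y)+q(y+2)\}\,dy\ge c_2-o(1).\qquad∎$$

The last two proofs use moment matching, a standard device for lower bounds (see, e.g., Lepski, Nemirovski and Spokoiny (1999)). They share the following reduction.

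Let $P_+$ and $P_-$ be two laws of $Y+Z$, where $Y\in[-1,1]^d$ and $Z$ is an independent standard normal vector. Call $x$ *regular* if $\max_l|x_l|\le3(\log d)^{1/2}$ and at least $d/25$ coordinates satisfy $|x_l|\ge2$. Under either law, $x$ is regular with probability tending to 1. For regular $x$, large $d$ and any $y\in[-1,1]^d$, the sum of $(y_l-x_l)^2/2$ over any $d-1$ coordinates is at least $d/100$.

Let $p_\mu$ be the Poisson probability function with mean $\mu$. Let $D(x)$ be the total variation distance between the two mixtures $E_\pm\,p_{\|Y-x\|^2/2}$.

**Lemma 4.1.** (a) *For every $k\ge1$, $\|\partial^kp_\mu/\partial\mu^k\|_1\le(k!/\mu^k)^{1/2}$.*

(b) *If $nD(x)\to0$ uniformly over regular $x$, then every distance rule has $\Delta\ge1/2-o(1)$ for one of the two problems $(P_+,P_-)$ and $(P_-,P_+)$.*

**Proof of Lemma 4.1.** (a) We have $\sum_Np_{\mu+a}(N)p_{\mu+a'}(N)/p_\mu(N)=e^{aa'/\mu}$. Differentiate $k$ times in each of $a$ and $a'$ at 0, and apply the Cauchy–Schwarz inequality.

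(b) Given $Y$, the squared distance $\|Y+Z-x\|^2$ is $\chi^2_{d+2N}$, with $N$ Poisson of mean $\|Y-x\|^2/2$. So the laws of the labelled distances in the two problems differ by at most $2nD(x)$ in total variation. A test point from $P_+$ has opposite labels in the two problems, as does one from $P_-$. The two error probabilities therefore sum to at least $1-o(1)$. ∎

**Proof of Theorem 4.2.** Let $k=\lfloor\log d/(4\log\log d)\rfloor$ and $m=2k$. Under $P_\pm$, let the $Y_l$ be independent with density $\frac12\pm\frac14\mathcal L_m$ on $[-1,1]$, where $\mathcal L_m$ is the Legendre polynomial of degree $m$. These densities lie between $1/4$ and $3/4$, and their moments of order less than $m$ agree. By Proposition 3.1, both problems are of type $(3,2)$.

The $m$th moments differ by $2^m(m!)^2/(2m+1)!\ge8^{-m}$. The monic Hermite polynomial $H_m$ satisfies $EH_m(y+Z_1)=y^m$ and, for $|y|\le1$,

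$$EH_m(y+Z_1)^2\le\sum_i\binom mi^2i!\le4^mm!.$$

By Chebyshev's inequality, thresholding $d^{-1}\sum_lH_m(x_l)$ has error at most $4\cdot256^mm!/d$, which tends to 0. Hence $\Delta_B\to0$.

For regular $x$, change the law of the $Y_l$ one coordinate at a time. The variable $\xi_l=(Y_l-x_l)^2/2$ is at most $5\log d$, and its first $k-1$ moments are the same under the two laws. Expand $p_{\mu+\xi_l}$ about the contribution $\mu\ge d/100$ of the other coordinates. The terms of order less than $k$ cancel, and Lemma 4.1(a) bounds the remainder. For large $d$, this gives

$$D(x)\le d\,(50\,d^{-1/2}\log d)^k\le d^{-k/3}.$$

The assumption on $n$ implies $nd^{-k/3}\to0$, so Lemma 4.1(b) applies. ∎

**Proof of Theorem 4.3.** We use the two phases of a low temperature system as a binary variable, a device familiar from hardness proofs such as that of Sly (2010). With such variables we encode a parity.

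*Step* 1: *construction.* Fix $\beta\in(1,\kappa)$. Let $\Phi(a)$ be $\beta a^2/2$ plus the entropy of a $\pm1$ variable with mean $a$. Since $\beta>1$, $\Phi$ attains its maximum on $[-1,1]$ at exactly two points $\pm a_0$, with $0<a_0<1$.

Put $q=\lceil(\log d)^2\rceil$ and $N=\lceil d/(\log d)^6\rceil$. Let $\mathcal T$ be the set of four triples $t\in\{\pm1\}^3$ with $t_1t_2t_3=1$. Take $6N$ groups, each consisting of $q$ variables with values $\pm1$. Denote the group averages by $A_i$, $S_i$ and $H_{it}$, for $1\le i\le N$ and $t\in\mathcal T$, and set $A_0=A_N$. Give each configuration a probability proportional to

$$\exp\Big\{\frac{q\beta}2\sum_i\Big(A_i^2+S_i^2+\sum_tH_{it}^2\Big)+q\eta\sum_i\mathcal E_i\Big\},$$

where

$$\mathcal E_i=\sum_{t\in\mathcal T}H_{it}(t_1A_{i-1}+t_2A_i+t_3S_i-2a_0).$$

This has the form (3.1), with the linear terms absorbed into the $\nu_l$. Its interaction strength is at most $\beta+8\eta$, which is at most $\kappa$ for small $\eta>0$.

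Give each variable its own coordinate, which is possible since $6Nq\le d$ for large $d$. Let $Y_l$ equal the variable if it belongs to an $S$-group, and let $Y_l=0$ for every other coordinate. This defines $P_+$. Define $P_-$ by reversing the coordinates of the first $S$-group. Conditions (C1) and (C3) hold with $K=R=2$.

Suppose that signs $\omega_i$ have product 1. Then there are signs $\omega_i'$, with $\omega_0'=\omega_N'$, such that each triple $(\omega'_{i-1},\omega'_i,\omega_i)$ lies in $\mathcal T$. Multiply the $i$th $S$-group by $\omega_i$ and the $i$th $A$-group by $\omega_i'$, and permute the groups $H_{it}$ by multiplying $t$ by this triple. This preserves the law. Hence under $P_+$ the law of $Y$ is invariant under the reversal of any even number of $S$-groups, while reversing any odd number gives $P_-$. In particular, both means are zero.

*Step* 2: *the Bayes risk.* Suppose first that the seven averages in $\mathcal E_i$ equal $\pm a_0$. The largest value of $\mathcal E_i$ over the signs of the $H_{it}$ is then $10a_0^2$ if $A_{i-1}A_iS_i>0$, and $8a_0^2$ otherwise. Choose $\gamma\in(0,a_0/2)$ so that moving each average by at most $\gamma$ changes $\mathcal E_i$ by at most $a_0^2/2$.

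Given all other groups, a group average takes an attainable value $a$ with probability proportional to $\exp[q\{\Phi(a)+\eta ca\}+O(\log q)]$, where $|c|\le8$. If $\eta$ is a small enough constant, each average is therefore within $\gamma$ of $\pm a_0$ except with probability $e^{-c_3q}$.

Consider the configurations in which all averages are within $\gamma$ of $\pm a_0$ but $A_{i-1}A_iS_i<0$. Reverse the $i$th $S$-group, and reverse groups $H_{it}$ as needed to give them their optimal signs. This map is at most 16-to-one. It leaves the squared averages and all other $\mathcal E_{i'}$ unchanged, and it increases $\mathcal E_i$ by at least $a_0^2$. These configurations therefore have total probability at most $16e^{-q\eta a_0^2}$.

By a union bound, with probability tending to 1 all the products $A_{i-1}A_iS_i$ are positive, and hence $\prod_iS_i>0$. Also with probability tending to 1, the average of the normal noise over each $S$-group is less than $a_0/2$ in absolute value. The sign of the product of the observed group averages thus identifies the class, and $\Delta_B\to0$.

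*Step* 3: *the distances.* Fix a regular $x$ and a value of $Y$. Let $b_i$ be the inner product of $x$ and $Y$ over the $i$th $S$-group, so that $|b_i|\le3q(\log d)^{1/2}$. When the $S$-groups are multiplied by signs $\omega_i$, the Poisson mean becomes

$$\mu(\omega)=(\|Y\|^2+\|x\|^2)/2-\sum_i\omega_ib_i.$$

This affine function is at least $d/100$ at the vertices of $[-1,1]^N$, and hence throughout that cube. The average of $p_{\mu(\omega)}$ over even sign patterns minus its average over odd patterns is

$$2^{1-N}\sum_\omega\Big(\prod_i\omega_i\Big)p_{\mu(\omega)}=2^{1-N}\prod_i(-b_i)\int_{[-1,1]^N}\frac{\partial^Np_\mu}{\partial\mu^N}\Big|_{\mu=\mu(\omega)}d\omega.$$

By the symmetry in Step 1, the expectation of this over $Y$ is the difference of the two mixtures defining $D(x)$. Lemma 4.1(a) now gives

$$D(x)\le\{30\,q\,(N\log d/d)^{1/2}\}^N\le e^{-2N}$$

for large $d$. Since $n\le e^N$, Lemma 4.1(b) completes the proof. ∎
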